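\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Sharp Threshold for Synchronization\\ Between Two Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding edges to a network of identical Kuramoto oscillators can destroy global synchronization. It is therefore unclear what follows from knowing only that a graph lies between two random graphs. Such a sandwich, with two nearly equal densities, underlies the first synchronization guarantee for random geometric graphs. We ask how far apart the two densities can be.

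The critical ratio is $\varphi^4=6.854\ldots$, where $\varphi$ is the golden ratio. For fixed $\kappa\ge1$ and $\eta>0$, and for $np\ge(1+\eta)\log n$, with high probability every graph between nested copies of $G(n,p)$ and $G(n,\kappa p)$ is globally synchronizing if $\kappa<\varphi^4$, and some such graph is not if $\kappa>\varphi^4$. In particular, $p=\varphi^{-4}=0.1458\ldots$ is the threshold for all supergraphs of $G(n,p)$ to be globally synchronizing. Random geometric graphs on spheres of growing dimension have the same threshold. These results rest on a deterministic theorem: an all-to-all network with couplings in $[1,\varphi^4]$ has no spurious local minimum, and this constant is optimal.
\end{abstract}

\section{Introduction}

Clocks on a common support, flashing fireflies and generators in a power grid all tend to settle on a shared rhythm. The standard description of this tendency is the model of Kuramoto \cite{Kuramoto}. For $n$ oscillators with a common natural frequency and symmetric couplings $a_{ij}\ge0$, the phases evolve, in a rotating frame, according to
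\begin{equation*}
\frac{d\theta_i}{dt}=\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i).
\end{equation*}
Up to a constant factor, this is the gradient flow of the energy
\begin{equation}\label{eq:energy}
E_A(\theta)=\sum_{i,j}a_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).
\end{equation}
Constant configurations minimize $E_A$. Any other local minimum is called \emph{spurious}, and a network without spurious minima is \emph{globally synchronizing}. A graph is identified with its adjacency matrix.

Taylor \cite{Taylor} proved that complete graphs, and graphs of large enough minimum degree, are globally synchronizing. After a series of improvements, including \cite{LXB,KST}, O'Keeffe \cite{OKeeffe} gave a computer-assisted proof that the critical minimum degree is $(0.6929\ldots)(n-1)$.

\subsection{Kuramoto model between two random graphs}

Random graphs synchronize at much lower densities. The Erd\H{o}s--R\'enyi graph $G(n,p)$ does so from the connectivity threshold onwards \cite{Expander,JMS}. Abdalla, Bandeira and Invernizzi \cite{ABI} obtained the first guarantee for the random geometric graph $G(n,p,d)$ on $\mathbb S^{d-1}$. For small $p$, Fernandez and Zhu \cite{FZ} extended it to $np\ge C\log n$ and $d\ge C\log(1/p)$.

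Our question comes from two features of \cite{ABI}. One of its proofs uses a coupling of Liu, Mohanty, Schramm and Yang \cite{LMSY} to trap the geometric graph between two Erd\H{o}s--R\'enyi graphs whose densities have ratio $1+o(1)$. Its authors also observe that they cannot pass to denser graphs, because synchronization is not preserved when edges are added. How much monotonicity survives? We ask:
\begin{quote}
\emph{For which $\kappa$ is every graph between $G(n,p)$ and $G(n,\kappa p)$ globally synchronizing? Above which density can no set of added edges create a spurious minimum?}
\end{quote}

We have not found these questions in the literature. The best tool available for them is a theorem of Rakoto Endor and Waldspurger \cite{RW}, extended by McRae \cite{McRae}: a connected network is globally synchronizing if its ordinary or normalized Laplacian satisfies $\lambda_n/\lambda_2<2$. By monotonicity of the Laplacian, this covers all-to-all couplings in $[1,\kappa]$ for $\kappa<2$. It similarly covers sandwiches of ratio $\kappa<2$ when $np\gg\log n$, and hence supergraphs of $G(n,p)$ for $p>1/2$. It cannot reach $\kappa=3$, since two equal communities with coupling $\kappa$ inside and $1$ across have $\lambda_n/\lambda_2=(\kappa+1)/2$. Guarantees that tolerate arbitrary added couplings are known for oscillators on higher-dimensional spheres \cite{Ling}, but they fail on the circle, as explained in \cite[Section 2]{McRae}.

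Our main result gives the exact answers. Throughout, $\varphi=(1+\sqrt5)/2$, so that
\begin{equation*}
\varphi^4=\frac{7+3\sqrt5}{2}=6.8541\ldots,\qquad \varphi^{-4}=\frac{7-3\sqrt5}{2}=0.1458\ldots.
\end{equation*}
Fuller statements appear in Sections \ref{sec:complete} and \ref{sec:sandwich}.

\begin{theorem}[Simplified Statement of the Main Result]\label{thm:main}\leavevmode
\begin{enumerate}
\item A network with $1\le a_{ij}\le\varphi^4$ for all $i\ne j$ is globally synchronizing. This fails for every larger constant, already with five oscillators.
\item Fix $\kappa\ge1$ and $\eta>0$. Let $np\ge(1+\eta)\log n$ and $\kappa p\le1$, and let $G_-\sim G(n,p)$ and $G_+\sim G(n,\kappa p)$ be coupled so that $G_-\subseteq G_+$. If $\kappa<\varphi^4$, then with high probability every graph $G$ with $G_-\subseteq G\subseteq G_+$ is globally synchronizing. If $\kappa>\varphi^4$, then with high probability some such graph is not.
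\item Fix $p\in(0,1)$ with $p\neq\varphi^{-4}$. Let $G_-$ be drawn from $G(n,p)$, or from $G(n,p,d)$ with $d\ge d_0(p)$. If $p>\varphi^{-4}$, then with high probability every graph on $[n]$ containing $G_-$ is globally synchronizing. If $p<\varphi^{-4}$, then with high probability some such graph is not.
\end{enumerate}
\end{theorem}

The graph $G$ may be chosen after inspecting $G_-$ and $G_+$. The second statement also holds for sparse geometric graphs in the range treated in \cite{FZ}, with constants depending on $\kappa$ (Corollary \ref{cor:rgg}). In that setting close points are always joined, distant points never are, and pairs at intermediate distance are joined arbitrarily.

The constant comes from the regular pentagon with strong sides and weak diagonals. The difficulty is to exclude every other configuration, for every $n$, and there is little room: the regular hexagon becomes stable at ratio $7$. The main step is to reweight the oscillators so that their order parameter vanishes, in a way that preserves the relevant stability inequality. A single trigonometric polynomial then identifies the pentagon as the only extremal configuration. When the reweighting is impossible, the phases are concentrated enough for a direct argument. All computations can be checked by hand.

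We do not decide the case $\kappa=\varphi^4$ for random graphs. The passage from weighted networks to graphs uses compactness, so $d_0(p)$ is not explicit.

\subsection*{Notation}
We write $\T=\mathbb R/2\pi\mathbb Z$ and represent phases in $(-\pi,\pi]$. The all-ones matrix is $J_n$, the operator norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. For a real number $t$, we set $t_\pm=\max(\pm t,0)$. Graphs are simple and have vertex set $[n]$. In $G(n,p,d)$, vertices $i\ne j$ are adjacent when $\langle X_i,X_j\rangle\ge t_{p,d}$, where the $X_i$ are independent and uniform on $\mathbb S^{d-1}$ and $t_{p,d}$ makes the edge probability equal to $p$. ``With high probability'' refers to the limit $n\to\infty$.

\section{Preliminaries on the Kuramoto Model}

We call $\theta\in\T^n$ \emph{second-order critical} if $\nabla E_A(\theta)=0$ and $\nabla^2E_A(\theta)\succeq0$. Explicitly,
\begin{equation}\label{eq:socp}
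\sum_ja_{ij}\sin(\theta_j-\theta_i)=0,\qquad \sum_{i,j}a_{ij}\cos(\theta_i-\theta_j)(f_i-f_j)^2\ge0
\end{equation}
for all $i\in[n]$ and all $f\in\mathbb R^n$, respectively. Every local minimum is second-order critical. If all second-order critical points are constant, then the flow synchronizes from almost every initial condition; see \cite[Section 1.2]{McRae}.

We will take limits of networks, so we formulate \eqref{eq:socp} on a probability space $(\Omega,\mu)$, with expectation $\Ex$. For a measurable map $\theta:\Omega\to\T$, put
\begin{equation*}
u_x=(\cos\theta_x,\sin\theta_x),\qquad c_{xy}=\langle u_x,u_y\rangle=\cos(\theta_x-\theta_y).
\end{equation*}
Double integrals are against $\mu\otimes\mu$ unless another measure is shown.

\begin{definition}
A \emph{$\kappa$-state} consists of $(\Omega,\mu)$, a measurable map $\theta:\Omega\to\T$ and a symmetric measurable function $w:\Omega^2\to[1,\kappa]$ such that
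\begin{gather}
\int w_{xy}\sin(\theta_y-\theta_x)\,d\mu(y)=0\quad\text{for almost every }x,\label{eq:first}\\
Q(f):=\frac12\iint w_{xy}c_{xy}(f_x-f_y)^2\ge0\quad\text{for all bounded measurable }f.\label{eq:second}
\end{gather}
\end{definition}

Both conditions are invariant under a common rotation of the phases. Setting $\lambda_x=\int w_{xy}c_{xy}\,d\mu(y)$, we have
\begin{equation}\label{eq:field}
\int w_{xy}u_y\,d\mu(y)=\lambda_xu_x,\qquad Q(f)=\Ex[\lambda f^2]-\iint w_{xy}c_{xy}f_xf_y.
\end{equation}
Since $|f_xu_x-f_yu_y|^2-(f_x-f_y)^2=2f_xf_y(1-c_{xy})$, we also have
\begin{equation}\label{eq:identity}
Q(f\cos\theta)+Q(f\sin\theta)-Q(f)=\iint w_{xy}c_{xy}(1-c_{xy})f_xf_y.
\end{equation}
The choice $f=1$ gives the inequality used for dense graphs in \cite{LXB,KST}:
\begin{equation}\label{eq:basic}
\iint w_{xy}c_{xy}(1-c_{xy})\ge0.
\end{equation}

The following example is the source of all our spurious minima. For $a,b\in\mathbb Z_5$, let $W^\beta_{ab}=1$ if $a-b=\pm1$, and $W^\beta_{ab}=\beta$ otherwise.

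\begin{lemma}\label{lem:pentagon}
If $0\le\beta<\varphi^{-4}$, then $\theta_a=2\pi a/5$ is a strict local minimum of $E_{W^\beta}$ modulo rotations.
\end{lemma}

\begin{proof}
The gradient vanishes by symmetry. The Hessian is circulant, with eigenvalues
\begin{equation*}
\Lambda_k=4\cos\tfrac{2\pi}5\left(1-\cos\tfrac{2\pi k}5\right)+4\beta\cos\tfrac{4\pi}5\left(1-\cos\tfrac{4\pi k}5\right),\qquad k\in\mathbb Z_5.
\end{equation*}
The eigenvalue $\Lambda_0=0$ corresponds to rotations. From $2\cos\frac{2\pi}5=\varphi^{-1}$ and $2\cos\frac{4\pi}5=-\varphi$ we get
\begin{equation*}
\Lambda_{\pm1}=\sqrt5\,(\varphi^{-2}-\beta\varphi^2)>0,\qquad \Lambda_{\pm2}=\sqrt5\,(1-\beta)>0.\qedhere
\end{equation*}
\end{proof}

\section{The Complete Network with Unequal Couplings}\label{sec:complete}

The proof of the first statement of Theorem \ref{thm:main} applies to any coupling matrix that is entrywise comparable to a positive matrix of rank one.

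\begin{theorem}[Main Result -- First Part]\label{thm:complete}
Let $a_{ij}=m_im_jw_{ij}$ for $i\ne j$, where $m_i>0$ and $w_{ij}=w_{ji}\in[1,\kappa]$.
\begin{enumerate}
\item If $\kappa<\varphi^4$, every second-order critical point of $E_A$ is constant.
\item If $\kappa=\varphi^4$, every local minimum of $E_A$ is constant.
\item If $\kappa>\varphi^4$, some such network with $n=5$ and all $m_i=1$ has a spurious minimum.
\end{enumerate}
\end{theorem}

We deduce it from a classification at the critical ratio.

\begin{proposition}\label{prop:class}
In a $\varphi^4$-state, either $\theta$ is almost surely constant, or it is uniformly distributed on the vertices of a regular pentagon. In the second case, $w=\varphi^4$ on almost all pairs whose phases form a side, and $w=1$ on almost all pairs whose phases form a diagonal. In particular, every $\kappa$-state with $\kappa<\varphi^4$ is almost surely constant.
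\end{proposition}

We need three lemmas. The first tries to move the barycenter of the phases to the origin. The idea of centering before testing a quadratic form goes back to Hersch \cite{Hersch}. The weights below, and the variational problem that produces them, are familiar from empirical likelihood \cite{Owen}.

\begin{lemma}\label{lem:center}
For every random phase $\theta$, one of the following holds after a rotation.
\begin{enumerate}
\item[(A)] There is $r\in[0,1)$ such that $\Ex\bigl[u/(1+r\cos\theta)\bigr]=0$.
\item[(B)] We have $\theta\ne\pi$ almost surely, $\Ex\tan(\theta/2)=0$ and $\Ex\tan^2(\theta/2)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the closed unit disc, let $\Psi(b)=\Ex\log(1+\langle b,u\rangle)\in[-\infty,\log2]$. This function is upper semicontinuous by Fatou's lemma, so it attains its maximum. After a rotation, the maximum is attained at $(r,0)$ with $0\le r\le1$. If $r<1$, the gradient vanishes there, which is (A).

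Suppose that $r=1$, and write $e=(1,0)$. Since $\Psi(e)\ge\Psi(0)=0$, the function $\log(1+\cos\theta)$ is integrable and $\theta\ne\pi$ almost surely. For $|b|\le1$, let $Y_b=(1+\langle b,u\rangle)/(1+\cos\theta)\ge0$. For $0<t\le1/2$,
\begin{equation*}
0\ge\frac{\Psi((1-t)e+tb)-\Psi(e)}{t}=\Ex\,\frac{\log(1+t(Y_b-1))}{t}.
\end{equation*}
The integrand is at least $-2$, so letting $t\to0$ and using Fatou's lemma gives $\Ex Y_b\le1$. As $Y_0=(1+\tan^2(\theta/2))/2$, we obtain $\Ex\tan^2(\theta/2)\le1$. Moreover, the affine function $b\mapsto\Ex Y_b$ attains its maximum over the disc at $e$, because $Y_e=1$. Its derivative in the second coordinate is therefore zero, and this derivative is $\Ex\tan(\theta/2)$.
\end{proof}

In case (A) we use a linear programming bound of the kind developed for spherical codes and energies \cite{DGS,CK}. It requires a majorant with no constant term and only one positive Fourier coefficient, the first.

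\begin{lemma}\label{lem:lp}
Let
\begin{align*}
\Pi(t)={}&95\cos t-42\cos2t-29\cos3t-14\cos4t\\
&-5\cos7t-4\cos8t-\cos9t.
\end{align*}
For all $t\in\T$ and $w\in[1,\varphi^4]$,
\begin{equation*}
160\,\varphi^{-2}\,w\cos t\,(1-\cos t)\le\Pi(t).
\end{equation*}
Equality holds only if $t=0$, or $t=\pm2\pi/5$ and $w=\varphi^4$, or $t=\pm4\pi/5$ and $w=1$.
\end{lemma}

\begin{proof}
Put $z=2\cos t$ and
\begin{equation*}
B(z)=z^3+4z^2+7z+2,\qquad R(z)=z^4+4z^3+z^2-12z-8.
\end{equation*}
The multiple-angle formulas give
\begin{align*}
(1-\cos t)B(z)&=6\cos t-3\cos2t-2\cos3t-\cos4t,\\
(1-\cos t)(z^2+z-1)^2&=1-\cos5t,\\
R(z)&=10\cos2t+8\cos3t+2\cos4t.
\end{align*}
It follows that $\Pi(t)=(1-\cos t)H(z)$, where
\begin{equation*}
H(z)=16B(z)+(z^2+z-1)^2R(z).
\end{equation*}
We must show that $H(z)\ge80\varphi^{-2}wz$. The worst case is $w=\varphi^4$ when $z\ge0$, and $w=1$ when $z\le0$. We have $z^2+z-1=(z-\varphi^{-1})(z+\varphi)$ and
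\begin{align*}
B(z)-5\varphi^2z&=(z-\varphi^{-1})^2(z+2\varphi^2),\\
B(z)-5\varphi^{-2}z&=(z+\varphi)^2(z+2\varphi^{-2}).
\end{align*}
Therefore $H(z)-80\varphi^2z=(z-\varphi^{-1})^2U(z)$ and $H(z)-80\varphi^{-2}z=(z+\varphi)^2V(z)$, where
\begin{align*}
U(z)&=16(z+2\varphi^2)+(z+\varphi)^2R(z),\\
V(z)&=16(z+2\varphi^{-2})+(z-\varphi^{-1})^2R(z).
\end{align*}
The inequality and its equality cases follow once we show that $U>0$ on $[0,2]$ and $V>0$ on $[-2,0]$.

For $U$, write $z=1+y$ with $|y|\le1$. Then
\begin{equation*}
R(z)=-14+6y+y^2(19+8y+y^2)\ge-14+6y+12y^2.
\end{equation*}
The function $k(z)=16(z+2\varphi^2)/(z+\varphi)^2$ is a positive combination of $(z+\varphi)^{-1}$ and $(z+\varphi)^{-2}$, so it is convex on $[0,2]$. It satisfies $k(1)=14.55\ldots$ and $k'(1)=-8.78\ldots$. Bounding $k$ below by its tangent at $1$, we get
\begin{equation*}
\frac{U(z)}{(z+\varphi)^2}=k(z)+R(z)\ge\frac12-3|y|+12y^2>0.
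\end{equation*}

For $V$, write $z=-1+y$ with $|y|\le1$. Then $R(z)=2-6y-5y^2+y^4$, and
\begin{align*}
V(z)={}&(50-30\varphi)-(10\varphi-10)y+(7\varphi-3)y^2\\
&+(10\varphi-6)y^3+\bigl((y-\varphi)^2-5\bigr)y^4.
\end{align*}
The first four numbers in parentheses are $1.45\ldots$, $6.18\ldots$, $8.32\ldots$ and $10.18\ldots$. If $y\ge0$, the first line is a positive quadratic, since its discriminant is negative, and the second line is at least $10y^3-5y^4\ge0$. If $y\le0$, then
\begin{equation*}
V(z)\ge1+6|y|+8|y|^2-11|y|^3-3|y|^4\ge1.\qedhere
\end{equation*}
\end{proof}

The third lemma settles case (B). It holds slightly beyond the critical ratio.

\begin{lemma}\label{lem:conc}
A $7$-state that satisfies (B) is almost surely constant.
\end{lemma}

\begin{proof}
Let $s=(\cos\theta)_-\in[0,1)$, $M=\Ex s$ and $P=\Ex(\cos\theta)_+$. By (B),
\begin{equation*}
\Ex\frac{\cos\theta}{1+\cos\theta}=\frac{1-\Ex\tan^2(\theta/2)}2\ge0.
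\end{equation*}
Separating the two signs of $\cos\theta$ and applying Jensen's inequality gives
\begin{equation}\label{eq:tail}
M\le\Ex\frac{s}{1-s}\le\Ex\frac{(\cos\theta)_+}{1+(\cos\theta)_+}\le\frac{P}{1+P}.
\end{equation}

\emph{Step 1: $P>1/20$.} Put $D=\Ex\cos^2\theta$. By \eqref{eq:tail}, we have $D\le P+M\le2P$ and $0\le\Ex\cos\theta\le P$. Since $\sin\theta=\tan(\theta/2)(1+\cos\theta)$, condition (B) and the Cauchy--Schwarz inequality give
\begin{equation*}
(\Ex\sin\theta)^2=\bigl(\Ex[\tan(\theta/2)\cos\theta]\bigr)^2\le D.
\end{equation*}
Thus $\iint c_{xy}=|\Ex u|^2\le P^2+D$. In addition,
\begin{equation*}
\iint(1-c_{xy}^2)=2D(1-D)-2\bigl(\Ex[\sin\theta\cos\theta]\bigr)^2\le2D.
\end{equation*}
For $w\in[1,7]$ and $|c|\le1$ we have $(w-1)c\le3(1+c)$, and hence $wc(1-c)\le c-1+4(1-c^2)$. Inequality \eqref{eq:basic} now yields $1\le P^2+9D\le P^2+18P$, which forces $P>1/20$.

\emph{Step 2: $M=0$.} Let $\xi_x=1$ if $\sin\theta_x\ge0$, and $\xi_x=-1$ otherwise. Since $s^2=-s\cos\theta$, the first identity in \eqref{eq:field} gives
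\begin{equation*}
\Ex[\lambda s^2]=-\iint w_{xy}s_x\cos\theta_y=\iint w_{xy}s_x\bigl(s_y-(\cos\theta_y)_+\bigr).
\end{equation*}
The condition $Q(\xi s)\ge0$ therefore reads
\begin{equation*}
\iint w_{xy}s_x(\cos\theta_y)_+\le\iint w_{xy}s_xs_y(1-\xi_x\xi_yc_{xy}).
\end{equation*}
Both integrands are nonnegative, so we may replace $w$ by $1$ on the left and by $7$ on the right. Let $N=\Ex[s\sqrt{1-s^2}]$, which is the second coordinate of $\Ex[\xi su]$. Then
\begin{equation}\label{eq:PM}
PM\le7(M^2-N^2)\le\tfrac7{16}M(25M-24N),
\end{equation}
where the last inequality is equivalent to $(3M-4N)^2\ge0$. We claim that
\begin{equation}\label{eq:scalar}
(1-s)\bigl(25-24\sqrt{1-s^2}\bigr)\le\tfrac{12}5\qquad\text{for }0\le s\le1.
\end{equation}
With $s=2t/(1+t^2)$ and $t\in[0,1]$, this amounts to the nonnegativity of
\begin{multline*}
12(1+t^2)^2-5(1-t)^2(1+49t^2)\\
=(2-5t)^2(1+12t-10t^2)+3(1-3t)^2+t^2(2-10t+17t^2),
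\end{multline*}
and each of the three terms is nonnegative on $[0,1]$. If $M>0$, then \eqref{eq:PM}, \eqref{eq:scalar} and \eqref{eq:tail} give
\begin{equation*}
P\le\frac7{16}\,\Ex\Bigl[s\bigl(25-24\sqrt{1-s^2}\bigr)\Bigr]\le\frac{21}{20}\,\Ex\frac s{1-s}\le\frac{21}{20}\cdot\frac P{1+P}.
\end{equation*}
This means that $P\le1/20$, contrary to Step 1.

\emph{Step 3: conclusion.} We now know that $|\theta|\le\pi/2$ almost surely, and the usual half-circle argument applies. Multiplying \eqref{eq:first} by $\theta_x$, integrating and symmetrizing, we obtain
\begin{equation*}
\iint w_{xy}(\theta_x-\theta_y)\sin(\theta_x-\theta_y)=0.
\end{equation*}
The integrand is nonnegative, so $c_{xy}=\pm1$ almost everywhere. By \eqref{eq:basic}, the value $-1$ occurs only on a null set.
\end{proof}

\noindent We can now prove the classification and the theorem.

\begin{proof}[Proof of Proposition \ref{prop:class}]
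Since $\varphi^4<7$, Lemmas \ref{lem:center} and \ref{lem:conc} allow us to assume (A). The function $f=1/(1+r\cos\theta)$ is positive and bounded, and it satisfies
\begin{equation*}
f=1-rf\cos\theta.
\end{equation*}
This relation has two consequences. First, $\Ex f=1$ by (A), so $\nu=f\mu$ is a probability measure with the same null sets as $\mu$. Its Fourier coefficients $\hat\nu_k=\int e^{ik\theta}\,d\nu$ satisfy $\hat\nu_1=0$. Second, $Q(f)=r^2Q(f\cos\theta)$, because $Q$ ignores additive constants. Identity \eqref{eq:identity} becomes
\begin{equation*}
\iint w_{xy}c_{xy}(1-c_{xy})\,d\nu\,d\nu=(1-r^2)Q(f\cos\theta)+Q(f\sin\theta)\ge0.
\end{equation*}
Thus \eqref{eq:basic} survives the reweighting. By Lemma \ref{lem:lp},
\begin{align*}
0&\le160\,\varphi^{-2}\iint w_{xy}c_{xy}(1-c_{xy})\,d\nu\,d\nu\le\iint\Pi(\theta_x-\theta_y)\,d\nu\,d\nu\\
&=-42|\hat\nu_2|^2-29|\hat\nu_3|^2-14|\hat\nu_4|^2-5|\hat\nu_7|^2-4|\hat\nu_8|^2-|\hat\nu_9|^2\le0.
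\end{align*}
Equality holds throughout. Hence $\hat\nu_1=\dots=\hat\nu_4=0$, and almost every pair $(x,y)$ is an equality case of Lemma \ref{lem:lp}. By Fubini's theorem, the phases lie almost surely on one regular pentagon, and $w$ has the stated values. The vanishing Fourier coefficients show that each vertex has $\nu$-mass $1/5$.

It remains to see that $\mu=\nu$. The vertex at angle $\alpha$ has $\mu$-mass $(1+r\cos\alpha)/5$. Write $t_k=2\pi k/5$, and let $w_k=w_{5-k}$ be the value of $w$ at phase difference $t_k$. Condition \eqref{eq:first} at $\alpha$ reads
\begin{equation*}
0=\sum_{k=1}^4w_k\sin t_k\,\bigl(1+r\cos(\alpha+t_k)\bigr)=-r\sin\alpha\sum_{k=1}^4w_k\sin^2t_k.
\end{equation*}
Some vertex has $\sin\alpha\ne0$, so $r=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
A second-order critical point defines a $\kappa$-state on $\Omega=[n]$, with $\mu(\{i\})$ proportional to $m_i$ and $w_{ii}=1$. The first statement therefore follows from Proposition \ref{prop:class}. The third follows from Lemma \ref{lem:pentagon}, with $A=\kappa W^{1/\kappa}$.

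Let $\kappa=\varphi^4$, and remove the rotations by fixing $\theta_1=0$. By Proposition \ref{prop:class}, there are only finitely many second-order critical points. A spurious minimum $\theta^*$ must then be strict, since nearby points of equal energy would also be local minima. Choose a small closed ball around $\theta^*$ that avoids the constant configuration and on whose boundary the energy exceeds $E_A(\theta^*)$. The strict inequality between the boundary and the center persists when $w$ is replaced by $(1-\varepsilon)w+\varepsilon$, for small $\varepsilon>0$. The perturbed network has a spurious minimum inside the ball, which contradicts the first statement.
\end{proof}

\section{From Unequal Couplings to Sandwiched Graphs}\label{sec:sandwich}

For graphs, we need only a spectral estimate on each side of the sandwich and a lower bound on the degrees. For $0<p\le1$, call a graph a \emph{$(p,\varepsilon)$-expander} if its adjacency matrix satisfies $\|A-pJ_n\|\le\varepsilon np$. Looking at a diagonal entry shows that $n\ge1/\varepsilon$ for such a graph.

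\begin{theorem}[Main Result -- Second Part]\label{thm:sandwich}
For all $\kappa\ge1$ with $\kappa\ne\varphi^4$ and all $\delta>0$, there is $\varepsilon>0$ with the following property. Let $G_-\subseteq G_+$, where $G_-$ is a $(p,\varepsilon)$-expander and $G_+$ is a $(q,\varepsilon)$-expander.
\begin{enumerate}
\item If $\kappa<\varphi^4$ and $q\le\kappa p$, then every graph $G$ with $G_-\subseteq G\subseteq G_+$ and minimum degree at least $\delta np$ has only constant second-order critical points.
\item If $\kappa>\varphi^4$ and $q\ge\kappa p$, then some graph $G$ with $G_-\subseteq G\subseteq G_+$ has a spurious minimum.
\end{enumerate}
\end{theorem}

Below, $A_-$, $A$ and $A_+$ are the adjacency matrices of $G_-$, $G$ and $G_+$.

\begin{proof}[Proof of the first statement]
Suppose that there is a sequence of counterexamples with $\varepsilon\to0$, each with a nonconstant second-order critical point $\theta$. We omit the index of the sequence.

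\emph{Step 1: almost all phases agree.} Define measures on $\T$ and $\T^2$ by
\begin{equation*}
\tilde\mu=\frac1n\sum_i\delta_{\theta_i},\qquad\tilde\omega=\frac1{n^2p}\sum_{i,j}a_{ij}\delta_{(\theta_i,\theta_j)}.
\end{equation*}
For continuous $f,g:\T\to[0,1]$, the entrywise inequalities $A_-\le A\le A_+$ and the spectral estimates give
\begin{equation*}
\tilde\mu(f)\tilde\mu(g)-\varepsilon\le\tilde\omega(f\otimes g)\le\kappa\bigl(\tilde\mu(f)\tilde\mu(g)+\varepsilon\bigr).
\end{equation*}
In particular, the total masses are bounded. Pass to a subsequence along which $\tilde\mu\to\mu$ and $\tilde\omega\to\omega$ weakly. By a partition of unity, every nonnegative continuous function on $\T^2$ is a uniform limit of nonnegative combinations of such products $f\otimes g$. Hence $\mu\otimes\mu\le\omega\le\kappa\,\mu\otimes\mu$, and $\omega$ has a symmetric density $w:\T^2\to[1,\kappa]$ with respect to $\mu\otimes\mu$.

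For continuous $f:\T\to\mathbb R$, the conditions \eqref{eq:socp} pass to the limit as
\begin{gather*}
\int f(x)\sin(y-x)\,d\omega(x,y)=0,\\
\int\cos(x-y)\bigl(f(x)-f(y)\bigr)^2d\omega(x,y)\ge0.
\end{gather*}
Since $w$ is bounded, they extend by density to all $f\in L^2(\mu)$. We thus have a $\kappa$-state on $\Omega=\T$, with the identity as its phase map. By Proposition \ref{prop:class}, $\mu$ is a point mass, which we rotate to $0$. Therefore $S=\{i:|\theta_i|>\pi/3\}$ has size $o(n)$.

\emph{Step 2: $S$ is eventually empty.} Let $\psi_i=(|\theta_i|-\pi/3)_+$, and let $d_i$ be the degree of $i$ in $G$. We claim that
\begin{equation}\label{eq:sub}
d_i\psi_i\le5\sum_ja_{ij}\psi_j\qquad\text{for all }i.
\end{equation}
By symmetry, we may assume that $\theta_i=\pi/3+\psi_i$ with $0<\psi_i\le2\pi/3$. Put $\alpha=\pi/3+\psi_i/4$. For $|t|\le\pi/3$ we have $\psi_i/4\le\alpha-t\le5\pi/6$. As $\psi_i/4\le\pi/6$, this gives
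\begin{equation*}
\sin(t-\alpha)\le-\sin(\psi_i/4)\le-\psi_i/5.
\end{equation*}
The sine is $1$-Lipschitz, so $\sin(\theta_j-\alpha)\le\psi_j-\psi_i/5$ for every $j$. By \eqref{eq:socp}, we have $\sum_ja_{ij}u_j=\lambda_iu_i$ with $\lambda_i=\sum_ja_{ij}c_{ij}$, and testing the Hessian on the indicator of $i$ shows that $\lambda_i\ge0$. Consequently
\begin{equation*}
0\le\lambda_i\sin(\theta_i-\alpha)=\sum_ja_{ij}\sin(\theta_j-\alpha)\le\sum_ja_{ij}\psi_j-\frac{d_i\psi_i}5,
\end{equation*}
which proves \eqref{eq:sub}. Multiply \eqref{eq:sub} by $\psi_i$ and sum over $i$. Since $\psi$ is nonnegative and supported on $S$,
\begin{equation*}
\delta np\,|\psi|^2\le5\psi^TA_+\psi\le5q\bigl(|S|+\varepsilon n\bigr)|\psi|^2=o(np)\,|\psi|^2.
\end{equation*}
So $\psi=0$ far enough along the sequence.

\emph{Step 3: conclusion.} All phases now lie in $[-\pi/3,\pi/3]$. The identity $\sum_{i,j}a_{ij}(\theta_i-\theta_j)\sin(\theta_i-\theta_j)=0$ shows that $\theta$ is constant on each component of $G$. A component $T$ satisfies
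\begin{equation*}
\delta np|T|\le\mathbf 1_T^TA_+\mathbf 1_T\le q(|T|+\varepsilon n)|T|,
\end{equation*}
so $|T|\ge(\delta/\kappa-\varepsilon)n>\varepsilon n$ for small $\varepsilon$. The spectral estimate for $G_-$ shows that any two sets of size greater than $\varepsilon n$ are joined by an edge. Thus $G$ is connected and $\theta$ is constant, a contradiction.
\end{proof}

For the second statement we blow up the weighted pentagon. Canale \cite{Canale} used weighted examples to build dense unweighted ones. Our graphs may be sparse and irregular, so we locate the minimum by an energy barrier.

\begin{proof}[Proof of the second statement]
Split $[n]$ into classes $V_a$, $a\in\mathbb Z_5$, whose sizes differ by at most one. Let $G$ consist of $G_-$ and all edges of $G_+$ between consecutive classes. Put $\beta=p/q\in(0,1/\kappa]$, let $\mathbb D$ be the closed unit disc, and define
\begin{equation*}
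z_a(\theta)=\frac1{|V_a|}\sum_{i\in V_a}u_i\in\mathbb D,\qquad F_\beta(z)=-\sum_{a,b}W^\beta_{ab}\langle z_a,z_b\rangle.
\end{equation*}
Each block $V_a\times V_b$ of $A$ is a block of $A_-$ or of $A_+$. Applying the spectral estimates block by block, and using $n\ge1/\varepsilon$, we find
\begin{equation}\label{eq:approx}
\frac{25}{n^2q}\Bigl(E_A(\theta)-\sum_{i,j}a_{ij}\Bigr)=F_\beta(z(\theta))+O(\varepsilon)
\end{equation}
for all $\theta$, with an absolute implied constant.

Let $\mathcal O\subset\mathbb D^5$ be the set of rotations of the pentagon $(e^{2\pi ia/5})_a$. The function $F_\beta$ is constant on $\mathcal O$, and its derivative there with respect to each modulus $|z_a|$ is $-2(1-\beta)/\varphi<0$. Near $\mathcal O$, raising a modulus towards $1$ therefore strictly decreases $F_\beta$. When all moduli equal $1$, $F_\beta$ differs from $E_{W^\beta}$ by a constant. By Lemma \ref{lem:pentagon}, we conclude that $F_\beta(z)>F_\beta(\mathcal O)$ for all $z\in\mathbb D^5\setminus\mathcal O$ near $\mathcal O$. The same reasoning applies to $\beta=0$.

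By compactness, there are $\rho,\gamma>0$, depending only on $\kappa$, such that
\begin{equation}\label{eq:barrier}
F_\beta(z)\ge F_\beta(\mathcal O)+\gamma\qquad\text{whenever }z\in\mathbb D^5\text{ and }\dist(z,\mathcal O)=\rho,
\end{equation}
for both $\beta=0$ and $\beta=1/\kappa$. As $F_\beta$ is affine in $\beta$, this holds for all intermediate values too. We take $\rho$ so small that no point within distance $\rho$ of $\mathcal O$ has five equal coordinates.

Now minimize $E_A$ over the compact set $\{\theta:\dist(z(\theta),\mathcal O)\le\rho\}$. This set contains the configuration equal to $2\pi a/5$ on each $V_a$, and it contains no constant configuration. If $\varepsilon$ is small compared with $\gamma$, then \eqref{eq:approx} and \eqref{eq:barrier} show that a minimizer has $\dist(z(\theta),\mathcal O)<\rho$. It is therefore a spurious local minimum.
\end{proof}

\noindent It remains to check the hypotheses for random graphs.

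\begin{proof}[Proof of Theorem \ref{thm:main}]
The first statement is contained in Theorem \ref{thm:complete}.

If $np\ge\log n$, the adjacency matrix of $G(n,p)$ satisfies $\|A-\Ex A\|=O(\sqrt{np})$ with high probability \cite[Theorem 5.2]{LR}. So for every fixed $\varepsilon>0$, the graph is a $(p,\varepsilon)$-expander with high probability, and likewise for $G(n,\kappa p)$. By Chernoff's inequality, a binomial variable with mean $m=(n-1)p$ is at most $\sigma m$ with probability at most $\exp(-m(1-\sigma+\sigma\log\sigma))$, for $0<\sigma<1$. When $np\ge(1+\eta)\log n$ and $\sigma=\sigma(\eta)$ is small, this is $o(1/n)$. Hence, with high probability, $G_-$ has minimum degree at least $\sigma np/2$. Theorem \ref{thm:sandwich} gives the second statement. Taking $\kappa=1/p$, so that $G_+$ is complete, gives the third statement for $G(n,p)$.

Now let $G_-\sim G(n,p,d)$ with $p$ fixed. Its degrees have the same binomial law, so only the spectral estimate needs a proof. The variable $Z=n^{-4}\tr(A_--pJ_n)^4$ is an upper bound for $(\|A_--pJ_n\|/n)^4$. It changes by at most $8/n$ when one point $X_i$ is moved. By the bounded differences inequality, $Z=\zeta_d+o(1)$ with high probability, uniformly in $d$, where
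\begin{equation*}
\zeta_d=\Ex\prod_{i\in\mathbb Z_4}\bigl(\mathbf 1_{\{\langle X_i,X_{i+1}\rangle\ge t_{p,d}\}}-p\bigr).
\end{equation*}
Write the $X_i$ as normalized Gaussian vectors. The multivariate central limit theorem shows that the four variables $\sqrt d\,\langle X_i,X_{i+1}\rangle$ converge jointly to independent standard Gaussians as $d\to\infty$. Also, $\sqrt d\,t_{p,d}$ converges to the corresponding Gaussian quantile. Hence $\zeta_d\to0$. For any $\varepsilon>0$ and all $d$ large in terms of $p$ and $\varepsilon$, the graph $G_-$ is thus a $(p,\varepsilon)$-expander with high probability. Apply Theorem \ref{thm:sandwich} with $G_+$ complete, $q=1$ and $\kappa=1/p$.
\end{proof}

For sparse geometric graphs we use the following estimate.

\begin{proposition}[{Fernandez and Zhu \cite[Section 2.1]{FZ}}]\label{prop:FZ}
There are absolute constants $C_1>0$ and $p_0\in(0,1/2)$ such that, if $p\le p_0$, $np\ge C_1\log n$ and $d\ge3$, then with probability at least $1-1/n$ the adjacency matrix of $G(n,p,d)$ satisfies
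\begin{equation*}
\|A-\Ex A\|\le C_1\bigl(\sqrt{np\log n}+np\,t_{p,d}\bigr).
\end{equation*}
\end{proposition}

\begin{corollary}\label{cor:rgg}
For every $\kappa\ge1$ with $\kappa\ne\varphi^4$, there is $C>0$ with the following property. Suppose that $\kappa p\le p_0$, $np\ge C\log n$ and $d\ge C\log(1/p)$. Build $G_-\sim G(n,p,d)$ and $G_+\sim G(n,\kappa p,d)$ on the same points. If $\kappa<\varphi^4$, then with high probability every graph between them is globally synchronizing. If $\kappa>\varphi^4$, then with high probability some graph between them is not.
\end{corollary}

\begin{proof}
The cap estimate $p\le\exp(-d\,t_{p,d}^2/2)$ \cite[Lemma 2.2]{Ball} gives $0\le t_{\kappa p,d}\le t_{p,d}\le\sqrt{2/C}$. Take $\varepsilon$ from Theorem \ref{thm:sandwich} with $\delta=1/2$. For $C$ large, Proposition \ref{prop:FZ} shows that, with high probability, $G_-$ is a $(p,\varepsilon)$-expander and $G_+$ is a $(\kappa p,\varepsilon)$-expander. Chernoff's inequality shows that, with high probability, $G_-$ has minimum degree at least $np/2$. Theorem \ref{thm:sandwich} applies.
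\end{proof}

\end{document}
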